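# Phase Transitions of the MMSE in Gaussian Noise: A Proof by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a codeword, from a codebook drawn uniformly on a sphere, in white Gaussian noise. Merhav, Guo and Shamai found that the minimum mean square error (MMSE) per coordinate tends to zero at rates below capacity, and to the value for a Gaussian input at rates above it. We give a short, self-contained proof that works at a single signal-to-noise ratio (SNR). A reflection about the received vector expresses the MMSE through the posterior weight of the transmitted codeword, and two applications of Markov's inequality determine that weight. The proof uses no large deviations, no coding theorem and no I–MMSE relation. It also gives the ensemble-average MMSE in the critical window. We then extend it to superposition and tree codes, away from their transition points. Finally, we give short proofs of the same authors' covariance formula, for inputs of finite power, and of their formulas for sparse signals, for priors with a unique dominant magnetization.

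## 1. Introduction

Random codes have long been compared with disordered systems in statistical physics. Merhav, Guo and Shamai [1] used this comparison to explain threshold effects in estimation. They evaluated the free energy of the posterior distribution and differentiated it with respect to the SNR. By the I–MMSE relation [2], this derivative gives the MMSE.

Their paper has no numbered theorems. We regard as its main theorem the basic phase transition, on which its other coding examples are built [1, Section 5.2]. For a typical spherical codebook of rate $R$ and power $P$, used at SNR $\beta$, it states that

$$
\frac{\mathrm{mmse}}{n}\longrightarrow
\begin{cases}
\dfrac{P}{1+\beta P}, & R>\frac12\ln(1+\beta P),\\[2mm]
0, & R<\frac12\ln(1+\beta P).
\end{cases}
\tag{1}
$$

The derivation in [1] counts codewords at each energy level and optimizes over the populated levels. Merhav [3] later avoided the I–MMSE relation by taking gradients of the partition function, but kept the counting.

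The simplest other route known to us goes back to Peleg, Sanderovich and Shamai [4]. One first proves that the code is decodable just above the threshold SNR. Fano's inequality then gives the mutual information there. Integrating the I–MMSE relation shows that the linear estimation bound is tight on average over lower SNRs, and monotonicity makes it tight pointwise. Reeves and Pfister [5, Section 3.2] give an account for good codes. Related arguments appear in [6, Lemma 7] for spherical codes and in [7] for superposition codes. This route applies to every capacity-achieving code, but it makes no use of the symmetry of the ensemble.

Our proof rests on that symmetry. Reflecting a codeword about the line through the received vector changes no posterior weight. Hence the components of distinct codewords orthogonal to that line are uncorrelated, even after posterior weighting. It follows that, on average over the ensemble,

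$$
\frac{\mathrm{mmse}}{n}=\frac{P}{1+\beta P}\,\Pr\{\text{a posterior sample is not the transmitted message}\}+o(1).
$$

The probability on the right is found from two first moments, one of which is the estimate that the coding theorem requires anyway. The other first moment and the reflection replace all the remaining steps of the earlier route. To our knowledge, this use of reflection is new. The other ingredients are standard and are credited where they appear.

We also treat the other MMSE formulas of [1], and our conclusions differ from that paper in two respects. First, [1] assigns one-sided values to the MMSE at the transition points, where the limiting free energy has no derivative. For the spherical code with $\lceil e^{nR}\rceil$ codewords, we show that the ensemble average there is the midpoint of the jump. For hierarchical codes we make no claim about the MMSE at those points. Second, in the sparse model, a fixed prior with a unique dominant magnetization produces no jump as the SNR varies.

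Section 2 fixes the setting, and Section 3 supplies two facts about spheres. Section 4 contains the general identities and bounds, which Section 5 applies to the examples. The complete proof of (1) consists of Lemmas 1–3 and Subsection 5.1.

## 2. Notation and Preliminaries

### 2.1 Notation Conventions

Logarithms are natural, and limits are taken as $n\to\infty$. The density of $\mathcal N(0,vI)$ is $\varphi_v$, in the dimension indicated by its argument. The standard normal distribution function is $\Phi$, the binary entropy is $\mathcal H_2$, and the binary relative entropy is $d(\cdot\|\cdot)$. Subscripts on $X$ label codewords, except in Subsection 5.3, where they label coordinates.

### 2.2 Formalization

The channel is
$$Y=X+N,$$
where $X\in\mathbb R^n$, $E\|X\|^2<\infty$, and $N\sim\mathcal N(0,I/\beta)$ is independent of $X$. The SNR $\beta>0$ is fixed, and we write $\varphi=\varphi_{1/\beta}$. The MMSE is $\mathrm{mmse}(X|Y)=E\|X-E[X|Y]\|^2$.

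Let $p$ be the density of $Y$. The partition function of [1] is $Z(y)=(2\pi/\beta)^{n/2}p(y)$. Since $I(X;Y)=h(Y)-h(N)$,

$$I(X;Y)=-\frac n2-E\ln Z(Y).\tag{2}$$

In the coding examples, a random codebook $\mathcal C=(X_1,\dots,X_M)$ is revealed to the estimator. The input is $X=X_J$, with $J$ uniform and independent of $\mathcal C$. The output density and the posterior weights are then

$$p(y)=\frac1M\sum_j\varphi(y-X_j),\qquad w_j=\frac{\varphi(Y-X_j)}{M\,p(Y)}.$$

We write $I_{\mathcal C}$ and $\mathrm{mmse}_{\mathcal C}$ for the values attained by a given codebook. Unconditional expectations include the average over $\mathcal C$. Convergence in $L^1$ implies convergence in probability, and so describes a typical codebook.

A sequence bounded in absolute value by a constant times $1+\|N\|^2/n$ is bounded in $L^2$. If it converges to a constant in probability, it therefore converges in $L^1$, and so does its conditional expectation given $\mathcal C$. When $\ln M=O(n)$, this applies to $n^{-1}\ln Z(Y)$, because

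$$0\le-\ln Z(Y)\le\ln M+\beta\|N\|^2/2.\tag{3}$$

## 3. Background on Spherical Vectors

Let $U$ be uniform on the sphere of radius $\sqrt{nP}$ in $\mathbb R^n$. If $V$ is independent of $U$, then $E\langle U,V\rangle^2=P\,E\|V\|^2$. Thus $\langle U,V\rangle/n\to0$ in probability whenever $E\|V\|^2=O(n)$. We refer to this fact, together with $\|N\|^2/n\to1/\beta$, as the law of large numbers.

We also need to compare a spherical input with a Gaussian one. Sharper comparisons are known [8], [9], but the following suffices.

**Lemma 1.** *For fixed $P,v>0$, there are constants $K_n\ge1$ with $\ln K_n=o(\sqrt n)$ such that*
$$E\,\varphi_v(y-U)\le K_n\,\varphi_{v+P}(y)\qquad\text{for all }y\in\mathbb R^n.$$

*Proof.* For $\Theta$ uniform on the unit sphere,
$$E\,\varphi_v(y-r\Theta)=\varphi_v(y)\,e^{-r^2/(2v)}\,E\cosh\big(r\langle y,\Theta\rangle/v\big),$$
and the last factor is nondecreasing in $r\ge0$. Write an $\mathcal N(0,PI)$ vector as $\rho\Theta$, with its length $\rho$ independent of $\Theta$. For every $\varepsilon>0$,
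$$\varphi_{v+P}(y)=E\,\varphi_v(y-\rho\Theta)\ge\Pr\{0\le\rho^2-nP\le\varepsilon\sqrt n\}\;e^{-\varepsilon\sqrt n/(2v)}\;E\,\varphi_v(y-U).$$
By the central limit theorem, the probability has a positive limit. The best constant therefore satisfies $\limsup n^{-1/2}\ln K_n\le\varepsilon/(2v)$, and $\varepsilon$ is arbitrary. ∎

## 4. Theoretical Derivations

### 4.1 The Reflection Identity

In this subsection and the next, the codewords are independent and uniform on the sphere of radius $\sqrt{nP}$. As in the geometric analysis of these codes initiated by Shannon [10], we split each codeword along the received vector:
$$X_j=t_j\frac{Y}{\|Y\|}+V_j,\qquad V_j\perp Y.$$

**Lemma 2.** *For all $n$ and $M$,*
$$E\,\mathrm{mmse}_{\mathcal C}=E\,\mathrm{Var}(t_J\mid Y,\mathcal C)+E\big[(1-w_J)(nP-t_J^2)\big].\tag{4}$$

*Proof.* Given $Y=y$, the codebook has density proportional to $\sum_j\varphi(y-X_j)$ with respect to its original law. Replacing a single $V_j$ by $-V_j$ applies to $X_j$ an orthogonal map that fixes $y$. This preserves the original law and all distances to $y$. It therefore preserves the conditional law and all the weights. Hence
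$$E\big[w_iw_j\langle V_i,V_j\rangle\big]=0\qquad(i\ne j).$$
The error along $Y$ is the first term of (4). The error orthogonal to $Y$ is
$$E\Big[\sum_jw_j\|V_j\|^2-\Big\|\sum_jw_jV_j\Big\|^2\Big]=E\sum_jw_j(1-w_j)\|V_j\|^2=E\big[(1-w_J)\|V_J\|^2\big],$$
and $\|V_J\|^2=nP-t_J^2$. ∎

### 4.2 Two Bounds on the Partition Function

Define
$$A=\frac{\varphi(N)}M,\qquad B=\varphi_{P+1/\beta}(Y).$$
Here $A$ is the contribution of the transmitted codeword to $p(Y)$, so that $w_J=A/p(Y)$. The quantity $B$ is the output density that a Gaussian input would give. The next lemma combines the change of measure used in information-spectrum converses [11] with the first-moment estimate used for likelihood decoding [12].

**Lemma 3.** *With probability at least $1-2/n$,*
$$\max\{A,\;B/n\}\le p(Y)\le A+nK_nB.\tag{5}$$

*Proof.* Given $\mathcal C$, the vector $Y$ has density $p$, so $E[B/p(Y)]=1$. Given $J$, the other codewords are independent of $Y$. Lemma 1 with $v=1/\beta$ therefore gives $E[(p(Y)-A)/B]\le K_n$. Both ratios are nonnegative, and Markov's inequality applies to each. ∎

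### 4.3 The Covariance Formula

The general formula of [1, Section 4] is derived there from the I–MMSE relation and de Bruijn's identity. We do not need it below, but it too can be proved at a fixed SNR. One Gaussian integration by parts, in the manner of Stein [13], is enough. The Fisher information form is the classical identity of Brown.

**Proposition 1.** *Let $E\|X\|^2<\infty$, and let $\mathcal J=E\|\nabla\ln p(Y)\|^2$ be the trace of the Fisher information matrix of $Y$. Then*
$$\mathrm{mmse}(X|Y)=\frac n\beta+\mathrm{Cov}\{\|Y-X\|^2,\ln Z(Y)\}=\frac n\beta-\frac{\mathcal J}{\beta^2}.$$

*Proof.* Put $g=\ln Z$ and $\Delta=E\|E[N|Y]\|^2$. Since $X-E[X|Y]=E[N|Y]-N$, the MMSE is $n/\beta-\Delta$. Differentiation gives $\nabla g(y)=-\beta E[N|Y=y]$, so $\mathcal J=\beta^2\Delta$. Integrating by parts in each noise coordinate,
$$E\big[(\|N\|^2-n/\beta)\,g(X+N)\big]=\beta^{-1}E\langle N,\nabla g(Y)\rangle=-\Delta.$$
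All terms are integrable, because $\nabla g(Y)\in L^2$ and, by Jensen's inequality, $-\frac\beta2E\|y-X\|^2\le g(y)\le0$. ∎

## 5. Examples

### 5.1 The Spherical Code Ensemble

Let
$$C=\frac12\ln(1+\beta P),\qquad \nu=\frac{\beta P(2+\beta P)}{2(1+\beta P)^2}$$
be the capacity and the dispersion [8] of the channel.

**Theorem 1.** *Fix $P,\beta,R>0$. Let the $M$ codewords be independent and uniform on the sphere of radius $\sqrt{nP}$, with $n^{-1}\ln M\to R$.*

*(a) In $L^1$, $\;-n^{-1}\ln Z(Y)\to\min\{R,C\}+\frac12$ and $I_{\mathcal C}/n\to\min\{R,C\}$.*

*(b) In $L^1$, $\;\mathrm{mmse}_{\mathcal C}/n$ tends to $P/(1+\beta P)$ if $R>C$, and to $0$ if $R<C$.*

*(c) If $\ln M=nC+z\sqrt{n\nu}+o(\sqrt n)$ for a fixed real $z$, then $E\,\mathrm{mmse}_{\mathcal C}/n\to\Phi(z)\,P/(1+\beta P)$.*

*Proof.* (a) By definition,
$$\Big(\frac{2\pi}\beta\Big)^{n/2}A=e^{-\ln M-\beta\|N\|^2/2},\qquad\Big(\frac{2\pi}\beta\Big)^{n/2}B=e^{-nC-\beta\|Y\|^2/(2+2\beta P)}.\tag{6}$$
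By the law of large numbers, the two exponents divided by $-n$ tend in probability to $R+\frac12$ and $C+\frac12$. Now (5) gives the limit of $-n^{-1}\ln Z(Y)$ in probability, and (2) and (3) give the rest.

(b) The variable $t_J/\sqrt n=\langle X,Y\rangle/(\sqrt n\,\|Y\|)$ is bounded, and it tends in probability to $\tau=P/\sqrt{P+1/\beta}$. The first term of (4) is therefore $o(n)$. Since $P-\tau^2=P/(1+\beta P)$,
$$\frac{E\,\mathrm{mmse}_{\mathcal C}}n=\frac P{1+\beta P}\,E[1-w_J]+o(1).\tag{7}$$
By (5), with probability tending to one,
$$\frac1{1+nK_nB/A}\le w_J\le\frac{nA}B.\tag{8}$$
By (6), $n^{-1}\ln(A/B)\to C-R$ in probability. So $w_J$ tends in probability to $1$ if $R<C$, and to $0$ if $R>C$. This gives the asserted limits for the mean.

Every codebook satisfies $0\le\mathrm{mmse}_{\mathcal C}/n\le P/(1+\beta P)$, the upper bound being the error of the estimator $\beta PY/(1+\beta P)$. Convergence of the mean to an endpoint of this interval is convergence in $L^1$.

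(c) By rotational symmetry, we may compute the law of $A/B$ with $X=(\sqrt P,\dots,\sqrt P)$. Then (6) gives
$$\ln\frac AB=nC-\ln M+\frac\beta2\sum_{i=1}^n\Big[\frac{(\sqrt P+N_i)^2}{1+\beta P}-N_i^2\Big].$$
The last term is a sum of $n$ i.i.d. variables of mean $0$ and variance $\nu$. Hence $\ln(A/B)/\sqrt{n\nu}$ tends in law to $\mathcal N(-z,1)$. Since $\ln(nK_n)=o(\sqrt n)$, the bounds (8) give $E[1-w_J]\to\Phi(z)$. Substitute this in (7). ∎

### 5.2 Hierarchical Code Ensembles

The broadcast ensemble and the tree ensemble of [1] are instances of one construction. The same two steps apply to it, with a whole subtree reflected in place of one codeword.

#### 5.2.1 General Solution

Split the coordinates into a fixed number of segments, indexed by $a$, of lengths $n_a$ with $n_a/n\to\lambda_a>0$. A message is a string $j=(j_1,\dots,j_L)$ of fixed length $L$. Its digit $j_\ell$ takes $M_\ell$ values, where $n^{-1}\ln M_\ell\to r_\ell<\infty$. Thus $M=M_1\cdots M_L$.

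Each layer $\ell$ is assigned a segment $a(\ell)$ and a power $P_\ell>0$. For every prefix $j^\ell=(j_1,\dots,j_\ell)$, draw an independent vector $U(j^\ell)$. It vanishes outside segment $a(\ell)$, and within that segment it is uniform on the sphere of radius $\sqrt{n_{a(\ell)}P_\ell}$. The codewords are
$$X_j=\sum_{\ell=1}^LU(j^\ell),$$
and $\mathcal C$ now denotes the collection of all the vectors $U(j^\ell)$.

For $0\le k\le L$, let $s_{k,a}$ be the total power of the layers $\ell>k$ assigned to segment $a$. Put
$$F_k=\sum_{\ell\le k}r_\ell+\sum_a\frac{\lambda_a}2\ln(1+\beta s_{k,a}),\qquad e_k=\sum_a\frac{\lambda_as_{k,a}}{1+\beta s_{k,a}}.$$

**Theorem 2.** *For this ensemble, $-n^{-1}\ln Z(Y)\to\min_kF_k+\frac12$ and $I_{\mathcal C}/n\to\min_kF_k$ in $L^1$. If the minimum is attained at a unique $k$, then $\mathrm{mmse}_{\mathcal C}/n\to e_k$ in $L^1$.*

*Proof. Step 1: the partition function.* Let $q_k$ be the centered Gaussian density with independent coordinates, of variance $s_{k,a}+1/\beta$ on segment $a$. Define
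$$T_k=\sum_{\ell\le k}U(J^\ell),\qquad A_k=\frac{q_k(Y-T_k)}{M_1\cdots M_k},\qquad p_k=\frac1M\sum_{j:\,j^k=J^k}\varphi(Y-X_j).$$
Set $p_{L+1}=0$, and note that $p_0=p(Y)$ and $p_L=A_L$.

Given $(\mathcal C,J^k)$, the density of the output, evaluated at $Y$, is $M_1\cdots M_k\,p_k$. Hence $E[A_k/p_k]=1$.

Given $J$, at most $M_{k+1}\cdots M_L$ messages share exactly $k$ leading digits with it. For each of them, the layers beyond $k$ are independent of $(Y,T_k)$. Applying Lemma 1 once per layer, on that layer's segment, gives $E[(p_k-p_{k+1})/A_k]\le K$, where $\ln K=o(n)$.

By Markov's inequality, with probability tending to one,
$$p_0\ge p_k\ge A_k/n\quad\text{and}\quad p_k-p_{k+1}\le nKA_k\qquad\text{for all }k.\tag{9}$$
The differences sum to $p_0$, so $p_0$ is within a factor $e^{o(n)}$ of $\max_kA_k$. By the law of large numbers on each segment,
$$-n^{-1}\ln\big[(2\pi/\beta)^{n/2}A_k\big]\to F_k+\tfrac12$$
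in probability. With (2) and (3), this proves the first assertion.

*Step 2: the reflection.* Let $k$ be the unique minimizer. Draw $J'$ from the posterior, independently of $J$ given $(Y,\mathcal C)$. Then $(\mathcal C,Y,J')$ has the same law as $(\mathcal C,Y,J)$; this is the Nishimori identity (see [14]).

Let $\mathcal E$ be the event that $J$ and $J'$ share exactly $k$ leading digits. Given $(\mathcal C,Y,J)$, they share exactly $\ell$ leading digits with probability $(p_\ell-p_{\ell+1})/p_0$. When (9) holds, this is at most $n^2KA_\ell/A_k$, which tends to zero in probability for $\ell\ne k$. So $\Pr(\mathcal E)\to1$.

Let $\Lambda$ multiply segment $a$ by $c_a=\beta s_{k,a}/(1+\beta s_{k,a})$. The linear estimate that uses the first $k$ layers, and its error, are
$$G=T_k+\Lambda(Y-T_k),\qquad D=X-G.$$
Define $G'$ and $D'$ in the same way from $J'$. The norms of all four vectors have fourth moments of order at most $n^2$.

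Let $\Pi$ be the orthogonal projection onto the span of the restrictions of $Y-T_k$ to the segments. On segment $a$ we have $D=(1-c_a)(X-T_k)-c_aN$, and
$$(1-c_a)^2s_{k,a}+\frac{c_a^2}\beta=\frac{s_{k,a}}{1+\beta s_{k,a}},\qquad(1-c_a)s_{k,a}-\frac{c_a}\beta=0.$$
These are the limits, per coordinate of that segment, of $\|D\|^2$ and $\langle D,Y-T_k\rangle$. Consequently,
$$\|D\|^2/n\to e_k\quad\text{and}\quad\|\Pi D\|^2/n\to0\qquad\text{in }L^1.\tag{10}$$

Suppose that $k<L$. Condition on $Y=y$, $J=j$ and $J'=j'$, for a pair of messages in $\mathcal E$. Relative to its original law, the codebook then has density proportional to
$$\varphi(y-X_j)\,\varphi(y-X_{j'})/p(y).$$
Apply $2\Pi-I$ to the vector at the node $(j'_1,\dots,j'_{k+1})$ and to the vectors at all its descendants. This orthogonal map preserves each segment. It depends only on $y$ and $T_k$, which are untouched, so it preserves the original law. It fixes $y-T_k$, so it preserves the distance from $y$ to every codeword. It therefore preserves the conditional law.

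The map also fixes $\Lambda(y-T_k)$. Thus it leaves $D$ unchanged and sends $D'$ to $(2\Pi-I)D'$. It follows that
$$E\big[\langle D,D'\rangle1_{\mathcal E}\big]=E\big[\langle\Pi D,D'\rangle1_{\mathcal E}\big]=o(n),$$
by (10) and the Cauchy–Schwarz inequality. If $k=L$, the same holds because $D=0$.

On $\mathcal E$ we also have $G=G'$. By the fourth-moment bounds, the complement of $\mathcal E$ contributes $o(n)$ to $E\langle D,D'\rangle$ and to $E\|G-G'\|^2$. Writing a bar for conditional expectation given $(Y,\mathcal C)$, we obtain
$$E\|\bar D\|^2=E\langle D,D'\rangle=o(n),\qquad E\|G-\bar G\|^2=\tfrac12E\|G-G'\|^2=o(n).$$
Since $X-\bar X=D-\bar D+(G-\bar G)$, (10) shows that $\|X-\bar X\|^2/n\to e_k$ in $L^1$. Taking the conditional expectation given $\mathcal C$ completes the proof. ∎

#### 5.2.2 Superposition Code for the Broadcast Channel

The ensemble of [1, Section 5.3] has one segment and two layers, with rates $R_1,R_2$ and powers $1-b,b$. Here
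$$F_0=\tfrac12\ln(1+\beta),\qquad F_1=R_1+\tfrac12\ln(1+b\beta),\qquad F_2=R_1+R_2.$$
Define
$$\beta_1=\frac{e^{2R_1}-1}{1-be^{2R_1}},\qquad\beta_2=\frac{e^{2R_2}-1}b,$$
and consider the regime of [1], in which $0<\beta_1<\beta_2$. The differences $F_0-F_1$ and $F_1-F_2$ increase strictly with $\beta$, and they vanish at $\beta_1$ and $\beta_2$ respectively. So the minimizer is successively $0$, $1$ and $2$, and
$$\frac{\mathrm{mmse}_{\mathcal C}}n\to\begin{cases}1/(1+\beta),&\beta<\beta_1,\\ b/(1+b\beta),&\beta_1<\beta<\beta_2,\\ 0,&\beta>\beta_2.\end{cases}$$
The corresponding mutual information was checked numerically in [1]. The denominator of $\beta_2$ is printed there as $1-b$, but the value in its Figure 1 agrees with $b$.

#### 5.2.3 Tree-Structured Code

The ensemble of [1, Section 5.4] has two segments, each carrying one layer of unit power, with $r_\ell=\lambda_\ell R_\ell$. Put $C=\frac12\ln(1+\beta)$ and $R=\lambda_1R_1+\lambda_2R_2$. Then
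$$F_0=C,\qquad F_1=\lambda_1R_1+\lambda_2C,\qquad F_2=R.$$
If $R_1<R_2$, Theorem 2 gives $I_{\mathcal C}/n\to\lambda_1\min\{R_1,C\}+\lambda_2\min\{R_2,C\}$ and
$$\frac{\mathrm{mmse}_{\mathcal C}}n\to\begin{cases}1/(1+\beta),&C<R_1,\\ \lambda_2/(1+\beta),&R_1<C<R_2,\\ 0,&C>R_2.\end{cases}$$
In general, $F_1$ is minimal only when $R_1\le C\le R_2$. If $R_1\ge R_2$, this forces $F_0=F_1=F_2$. In that regime the limits are therefore those of Theorem 1(a) and (b), with $P=1$.

### 5.3 Sparse Signals

Let $X_i=S_iU_i$, where the $U_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the support $S\in\{0,1\}^n$. Write $|s|$ for the number of ones in $s$. The prior of [1, Section 5.5] is
$$\mathsf P(s)\propto e^{nf(m)},\qquad m=1-2|s|/n,$$
where $m$ is called the magnetization.

Assume that $f$ is continuously differentiable on $[-1,1]$ and that $\mathcal H_2(\frac{1+m}2)+f(m)$ has a unique maximizer $m_a$, as the formulas of [1] presuppose. The entropy has infinite slope at the endpoints, so $|m_a|<1$. The standard bounds [15, Section 11.1]
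$$\frac{e^{n\mathcal H_2(k/n)}}{n+1}\le\binom nk\le e^{n\mathcal H_2(k/n)}\tag{11}$$
show that $|S|/n\to\theta=(1-m_a)/2$ in probability. We need only this property and exchangeability.

#### 5.3.1 General Solution

Let $I_\theta$ and $\mathrm{mmse}_\theta$ be the mutual information and the MMSE of the scalar channel with input law $(1-\theta)\delta_0+\theta\,\mathcal N(0,\sigma^2)$.

**Theorem 3.** *If $S$ is exchangeable and $|S|/n\to\theta\in(0,1)$ in probability, then*
$$I(X;Y)/n\to I_\theta,\qquad\mathrm{mmse}(X|Y)/n\to\mathrm{mmse}_\theta.$$

*Proof.* We compare the model with a product measure, following Csiszár's method for conditional limit theorems [16]. Let $\mathsf Q$ be the same model with i.i.d. Bernoulli($\theta$) support. Expectations are under $\mathsf P$.

If $|s|=k$, exchangeability gives $\mathsf P(s)\le1/\binom nk$. By (11),
$$\ln\frac{\mathsf P(s)}{\mathsf Q(s)}\le\ln(n+1)+n\,d(k/n\,\|\,\theta).$$
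The function $d(\cdot\|\theta)$ is bounded and continuous, and it vanishes at $\theta$. So $D(\mathsf P_S\|\mathsf Q_S)=o(n)$. Both models have the same channel from $S$ to $Y$, and the chain rule gives
$$D(\mathsf P_Y\|\mathsf Q_Y)+E\,D(\mathsf P_{S|Y}\|\mathsf Q_{S|Y})=o(n).\tag{12}$$

Under $\mathsf P$, the pair $(X_1,Y_1)$ follows the scalar model with parameter $E|S|/n\to\theta$. Expectations of fixed functions of this pair are affine in that parameter, so they converge to their values under $\mathsf Q$. If $q$ is the scalar output density under $\mathsf Q$, then
$$h(Y)=-nE\ln q(Y_1)-D(\mathsf P_Y\|\mathsf Q_Y).$$
Together with (12), this proves the first limit.

Put $\pi_i=\mathsf P(S_i=1|Y)$, $\kappa_i=\mathsf Q(S_i=1|Y_i)$ and $c=\beta\sigma^2/(1+\beta\sigma^2)$. Then $E[X_i|Y]=c\pi_iY_i$. By exchangeability and the orthogonality principle,
$$\frac{\mathrm{mmse}(X|Y)}n=E(X_1-c\kappa_1Y_1)^2-c^2E\big[Y_1^2(\pi_1-\kappa_1)^2\big].$$
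The first term tends to $\mathrm{mmse}_\theta$. Since $\mathsf Q_{S|Y}$ is a product measure, subadditivity of entropy and Pinsker's inequality give
$$D(\mathsf P_{S|Y}\|\mathsf Q_{S|Y})\ge\sum_id(\pi_i\|\kappa_i)\ge2\sum_i(\pi_i-\kappa_i)^2.$$
By (12), $E(\pi_1-\kappa_1)^2\to0$. As $|\pi_1-\kappa_1|\le1$ and $EY_1^4$ is bounded, the second term tends to zero by the Cauchy–Schwarz inequality. ∎

#### 5.3.2 Discussion

The formulas of [1] involve a posterior magnetization $m^*$, described there by a mean-field equation. In fact $m^*=m_a$. Indeed, the posterior probability that $|m-m_a|>\varepsilon$ has expectation equal to the prior probability of that event, which tends to zero. The Appendix checks that, with this value, the formulas of [1] are exactly $I_\theta$ and $\mathrm{mmse}_\theta$.

The parameter $\theta$ does not depend on $\beta$, and $\mathrm{mmse}_\theta$ is continuous in $\beta$ by dominated convergence. Hence, for fixed $f$ with a unique maximizer, the first-order transition in temperature suggested in [1, Section 5.5.3] does not occur. The MMSE can still jump when a change in $f$ makes $m_a$ jump.

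## Appendix – Sparse Signals: Agreement with the Mean-Field Formulas

All expectations here refer to the scalar model. Put $\gamma=\beta\sigma^2$ and
$$H(y)=\frac14\ln(1+\gamma)-\frac{\beta\gamma y^2}{4(1+\gamma)},\qquad H=H(Y).$$
The limiting mutual information stated in [1] is
$$
\begin{aligned}
&-\frac12+\frac14\ln(1+\gamma)+\frac{\beta(1+\gamma/2)\,EY^2}{2(1+\gamma)}+\mathcal H_2(\theta)+f(m_a)\\
&\qquad+m^*f'(m^*)-f(m^*)-E\ln\big[2\cosh(f'(m^*)+H)\big].
\end{aligned}
\tag{13}
$$

Set $m^*=m_a$ and $t=f'(m_a)$. Stationarity at $m_a$ gives $m_a=\tanh t$. Hence $\theta=e^{-t}/(2\cosh t)$ and $\mathcal H_2(\theta)+tm_a=\ln(2\cosh t)$. The scalar partition function is
$$
\begin{aligned}
Z(y)&=(1-\theta)e^{-\beta y^2/2}+\frac\theta{\sqrt{1+\gamma}}\,e^{-\beta y^2/(2+2\gamma)}\\
&=(1+\gamma)^{-1/4}\exp\Big\{-\frac{\beta(1+\gamma/2)y^2}{2(1+\gamma)}\Big\}\frac{\cosh(t+H(y))}{\cosh t}.
\end{aligned}
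$$
So (13) equals $-\frac12-E\ln Z(Y)$, which is $I_\theta$ by (2).

The same factorization shows that $\tanh(t+H)=E[1-2S\mid Y]$. Averaging gives the mean-field equation of [1], namely $m_a=E\tanh(f'(m_a)+H)$. If $f$ is twice differentiable, the maximality of $m_a$ and Jensen's inequality give its stability condition:
$$f''(m_a)\le\frac1{1-m_a^2}<\frac1{1-E\tanh^2(t+H)}.$$

To put $\mathrm{mmse}_\theta$ in the form used in [1], and only for this purpose, we use the scalar I–MMSE relation. It states that $\mathrm{mmse}=2\,dI/d\beta$ for any fixed input of finite variance [2]. Let $E_s$ and $\mathrm{Cov}_s$ refer to $Y\sim\mathcal N(0,s\sigma^2+1/\beta)$, whose inverse variance has $\beta$-derivative $(1+\gamma s)^{-2}$. Put $\theta_1=\theta$ and $\theta_0=1-\theta$, and let
$$H'=-2\,\frac{\partial H(y)}{\partial\beta}\Big|_{y=Y}=-\frac{\sigma^2}{2(1+\gamma)}+\frac{\gamma(\gamma+2)}{2(1+\gamma)^2}Y^2.$$
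Since $t$ and $\theta$ do not depend on $\beta$, differentiating (13) gives
$$
\begin{aligned}
\mathrm{mmse}_\theta={}&\frac{\sigma^2\gamma}{2(1+\gamma)^2}+\theta\sigma^2\Big[1-\frac{\gamma(1+\gamma/2)}{(1+\gamma)^2}\Big]\\
&+\sum_{s=0}^1\theta_s\Big[\frac{\mathrm{Cov}_s\{Y^2,\ln[2\cosh(t+H)]\}}{(1+\gamma s)^2}+E_s\{H'\tanh(t+H)\}\Big].
\end{aligned}
$$
For $f(m)=am+bm^2/2$ we have $t=a+bm_a$, and this is the MMSE formula of [1, Section 5.5.2].
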